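\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Lemma]{lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}}

\title{A Short Proof of the Function Space Dynamics of\\ Infinitely Wide Neural Networks with Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Littwin et al.\ (2021) derived three ODEs for the embedding, the input-output Jacobian and the output of an infinitely wide network with a finite bottleneck. We give a short proof of their theorem. Dissipation of the loss keeps the weights within a bounded distance of their initial values, and an average over many neurons cannot detect such a displacement. This freezes the tangent kernel and its input derivative at once, wherever the bottleneck features move, and the ODEs follow by the chain rule. The argument also supplies the non-explosion and uniformity that the original proof takes for granted. We further show that the limit is determined by its initial state.
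\end{abstract}

\section{Introduction}
In the kernel regime, a wide network trained by gradient flow follows a differential equation whose only trace of the architecture is a fixed neural tangent kernel (NTK) \cite{NTK,lee,yang}. A layer of fixed width changes this picture. At initialization the network becomes a composition of Gaussian processes (GPs) \cite{agrawal}, and during training its tangent kernel is in general not constant \cite{liu}. Littwin et al.\ \cite{source} identified the dynamics that take over: the bottleneck features, the Jacobian of the layers after the bottleneck, and the output solve a closed system of ODEs.

The proof in \cite[Appendix B]{source} expands the input derivative of the empirical NTK into three terms and computes the limit of each. It leaves three points open. Non-explosion of the features and the Jacobian is assumed. Locally uniform convergence of the kernels is inferred from pointwise convergence, which does not imply it. Finally, the law of large numbers is applied to neurons that are independent only at time zero. We know of no later proof of the theorem.

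In this work we replace the computation by one observation: the kernel and its derivative are both integrals against the empirical distribution of the neurons, and training does not move that distribution. The same observation settles the three open points. The ODEs are obtained without a continuation argument, a Gr\"onwall estimate or a formula for the derivative of the kernel.

The ingredients have precedents. Bounding the path of the weights by the decrease of the loss is standard, and is used for lazy training in \cite{chizat}. Control of the NTK on a whole ball of weights appears in \cite{lee,liu}. The closest argument is that of Sirignano and Spiliopoulos \cite{SS}, who show for SGD on a shallow network that the empirical distribution of the neurons is frozen, and pass to the limit by tightness. Kim and Yang \cite{kim} prove that the NTK of the Jacobian is constant under a Jacobian-regularized loss, assuming a Lipschitz second derivative of the activation. The last two works concern fixed training inputs. After a bottleneck, the inputs move and depend on the weights.

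\section{Wide Networks With a Bottleneck}\label{sec:setup}
We study the model of \cite{source}: a composition $\F_n=f_n\circ g_n$ of an encoder $g_n(\xi;\theta):\R^{d_0}\to\R^d$ and a decoder $f_n(x;w):\R^d\to\R^{d_r}$, where the hidden width $n$ grows and $d$ stays fixed.

\paragraph{Setup}
The decoder has one hidden layer, which we write as a sum over neurons:
\begin{equation}\label{eq:mlp}
f_n(x;w)=\frac1{\sqrt n}\sum_{k=1}^n\sigma(x,\omega_k),\qquad
\sigma(x,\omega)=v\,\phi\Big(\frac{u^\top x}{\sqrt d}\Big),\qquad \omega=(u,v)\in\R^d\times\R^{d_r}.
\end{equation}
The activation $\phi$ is twice differentiable, and $\phi',\phi''$ are bounded. The weights $w=(\omega_1,\dots,\omega_n)$ start at the first $n$ terms of an i.i.d.\ sequence with standard Gaussian law $\gamma$. The encoder has an arbitrary architecture and is initialized independently. The loss $\Ls$ is a function of the outputs on the training inputs $\xi_1,\dots,\xi_N$, with a locally Lipschitz gradient. We fix a time horizon $T$ and any finite set $D$ of inputs that contains the training inputs.

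\paragraph{Notations}
Subscripts $n,t,i$ stand for width, time and sample. We put $J(x)=\partial f(x)/\partial x\in\R^{d_r\times d}$, $g_i=g(\xi_i)$, $J_i=J(g_i)$ and $\chi_i=\partial\Ls/\partial\F_i$. Norms are Euclidean for vectors and weights, and operator norms for matrices. We write $O_P(1)$ for a sequence that is bounded in probability, and $o_P(1)$ for one that tends to zero in probability. The \emph{state} of the network is
\[
z=(f,g)\in X:=C^1(\R^d;\R^{d_r})\times(\R^d)^D,
\]
where $C^1$ carries the topology of locally uniform convergence of $f$ and $J$. The quantities $\F(\xi)=f(g(\xi))$, $J_i$ and $\chi_i$ are continuous functions of the state.

\subsection{Preliminaries}\label{sec:pre}
As in \cite{source}, the initial encoder $g_{n,0}$ converges in distribution to a GP $g_0$. For the decoder we use the classical central limit theorem for Lipschitz functions \cite{JM}, \cite[Example 19.7]{vdV}: if $Y_k$ are i.i.d.\ centered random functions on a closed ball of $\R^d$, with square integrable supremum and Lipschitz constant, then $n^{-1/2}\sum_{k\le n}Y_k$ converges in distribution, in the uniform norm, to a centered GP with the same covariance. The pair $(\sigma,\partial_x\sigma)$ qualifies, because $\E v=0$ and $\phi,\phi'$ are Lipschitz. Hence $z_{n,0}$ converges in distribution in $X$ to a pair $z_0=(f_0,g_0)$ of independent GPs.

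The empirical NTKs are $\Theta_n(\xi,\tilde\xi)=\partial_\theta g_n(\xi)\,\partial_\theta g_n(\tilde\xi)^\top$ and $\K_n(x,y)=\partial_wf_n(x)\,\partial_wf_n(y)^\top$. The second is an average over neurons. With $a=u^\top x/\sqrt d$ and $b=u^\top y/\sqrt d$,
\begin{equation}\label{eq:kappa}
\K_n(x,y;w)=\frac1n\sum_{k=1}^n\kappa(x,y,\omega_k),\qquad
\kappa(x,y,\omega)=\phi(a)\phi(b)I+\frac{x^\top y}{d}\phi'(a)\phi'(b)\,vv^\top .
\end{equation}
Since $\E\,vv^\top=I$, the mean of $\kappa$ under $\gamma$ is $\K(x,y)I$ for a scalar kernel $\K$. For bounded $x,y$, both $\kappa$ and $\partial_x\kappa$ are $O(1+\|\omega\|^3)$. We may therefore differentiate under the expectation, and the law of large numbers gives, at initialization,
\begin{equation}\label{eq:Xi}
\Xi(x,y):=\nabla_x\K(x,y)=\lim_{n\to\infty}\nabla_x\K_n^{\alpha,\alpha}(x,y).
\end{equation}
So $\Xi$ is the function of the same name in \cite{source}.

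\paragraph{Training}
The weights follow the gradient flow $\dot w=-\nabla_w\Ls$, $\dot\theta=-\nabla_\theta\Ls$ on $[0,T]$. By the chain rule, at every width,
\begin{equation}\label{eq:exact}
\dot f_{n,t}(x)=-\sum_{i=1}^N\K_{n,t}(x,g_{n,t,i})\chi_{n,t,i},\qquad
\dot g_{n,t}(\xi)=-\sum_{i=1}^N\Theta_{n,t}(\xi,\xi_i)J_{n,t,i}^\top\chi_{n,t,i}.
\end{equation}
Two conventions of \cite{source} need to be made explicit. First, the encoder is assumed there to have a limiting NTK $\Theta$, and this is used at all training times:\footnote{For an arbitrary encoder, convergence at $t=0$ would not suffice. If $d=1$, adding $\sinh\tau$ to the output, with a trainable scalar $\tau$ initialized at $0$, adds $\cosh^2\tau$ to the kernel. This term is deterministic at $t=0$ and changes as $\tau$ trains.}
\begin{equation}\label{eq:enc}
\sup_{t\le T}\|\Theta_{n,t}(\xi,\tilde\xi)-\Theta(\xi,\tilde\xi)I\|=o_P(1)\qquad(\xi,\tilde\xi\in D).
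\end{equation}
Second, in place of the non-explosion assumed there, we ask only that
\begin{equation}\label{eq:loss}
\Ls_{n,0}-\Ls_{n,T}=O_P(1).
\end{equation}
This is automatic for every loss that is bounded below, since $z_{n,0}$ converges in distribution. For any other loss it is necessary for the trajectories to have a limit at all.

\section{Limiting Dynamics in Function Space}
A displacement of bounded norm, shared among $n$ neurons, leaves almost all of them nearly in place. Our first result turns this into a statement about the kernel. It is uniform in the weights and in the inputs, so it does not matter how training couples them.

\begin{restatable}[Frozen kernel]{lemma}{frozen}\label{lem:frozen}
Suppose that $\phi''$ is continuous. Almost surely, for every $R$,
\[
\K_n(x,y;w)\to\K(x,y)I\qquad\text{and}\qquad\partial_x\K_n(x,y;w)\to\partial_x\K(x,y)I
\]
uniformly over $\|x\|,\|y\|\le R$ and $\|w-w_0\|\le R$.
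\end{restatable}

We can now state Theorem 1 of \cite{source}, with its mode of convergence specified.

\begin{restatable}[Dynamics of the composition]{thm}{main}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the trajectories $(z_{n,t})_{t\le T}$ are tight in $C([0,T];X)$. Every limit in distribution starts from the GPs $(f_0,g_0)$ and almost surely satisfies, for all $t\le T$, $\xi\in D$ and $x\in\R^d$,
\begin{align}
\dot g_t(\xi)&=-\sum_{i=1}^N\Theta(\xi,\xi_i)J_{t,i}^\top\chi_{t,i},\label{eq:1}\\
\dot J_t(x)&=-\sum_{i=1}^N\chi_{t,i}\,\Xi(x,g_{t,i})^\top,\label{eq:2}\\
\dot\F_t(\xi)&=-\sum_{i=1}^N\Big[\K\big(g_t(\xi),g_{t,i}\big)I+\Theta(\xi,\xi_i)J_t\big(g_t(\xi)\big)J_{t,i}^\top\Big]\chi_{t,i}.\label{eq:3}
\end{align}
\end{restatable}

Lemma~\ref{lem:unique} below shows that there is only one such limit, so the whole sequence converges.

The three ODEs come from a single equation for the state. Let $c(z)=(g_i,J_i,\chi_i)_{i\le N}$, a point of a finite dimensional space, and consider \eqref{eq:exact} with the limiting kernels:
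\begin{equation}\label{eq:state}
\dot z_t=V\big(c(z_t)\big),\qquad
V(c)=\Big(-\sum_i\K(\cdot,g_i)\chi_i,\ -\sum_i\Theta(\cdot,\xi_i)J_i^\top\chi_i\Big)\in X .
\end{equation}
The second component of \eqref{eq:state} is \eqref{eq:1}. The $x$-derivative of the first component is \eqref{eq:2}. The chain rule $\dot\F_t=\dot f_t(g_t)+J_t(g_t)\dot g_t$ gives \eqref{eq:3}. It is thus enough to prove \eqref{eq:state}.

Appendices~\ref{app:frozen} and~\ref{app:main} do this when $\phi''$ is continuous, and together they replace the proof in \cite{source}. Appendix~\ref{app:rough} adds one estimate to cover activations whose second derivative exists everywhere but is discontinuous.

The first step of the proof bounds $\|\theta_t-\theta_0\|$ without using \eqref{eq:enc}. So \eqref{eq:enc} holds whenever $\Theta_n$ converges uniformly on balls of fixed radius around $\theta_0$. For an encoder of the form \eqref{eq:mlp} this is Lemma~\ref{lem:frozen}. For deep encoders with smooth activations and a linear readout, see \cite{liu,yang}.

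\section{Determinism Given the Initial State}
It is remarked in \cite{source}, without proof, that the limiting dynamics are deterministic once the initial state is known. This needs an argument, because \eqref{eq:1} evaluates the random field $J_t$ at moving points, and we have no Lipschitz bound on $J_0$. A logarithmic correction to the Lipschitz bound is available, and it suffices.

\begin{restatable}[Uniqueness of the limit]{lemma}{unique}\label{lem:unique}
For almost every $z_0$, equation \eqref{eq:state} has at most one solution on $[0,T]$ starting from $z_0$. Consequently $z_n$ converges in distribution in $C([0,T];X)$, and the limit is a function of $z_0$.
\end{restatable}

The same uniqueness holds for the system \eqref{eq:1}--\eqref{eq:3}. Given a solution of that system, define $f_t$ by integrating the first component of \eqref{eq:state} from $f_0$. Then \eqref{eq:2} gives $\partial_xf_t=J_t$ and \eqref{eq:3} gives $f_t\circ g_t=\F_t$, so $(f_t,g_t)$ solves \eqref{eq:state}.

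\section{Conclusion}
We derived the bottleneck dynamics of \cite{source} from two facts: gradient flow moves the weights by a bounded amount, and averages over neurons are insensitive to such a move. The bottleneck features learn because their number is fixed, while the decoder kernel stays frozen because it averages over a growing number of neurons. Our argument gives no rate of convergence and, like the original theorem, concerns decoders with one hidden layer.

\appendix
\section{Proof of Lemma~\ref{lem:frozen}}\label{app:frozen}
\frozen*
\begin{proof}
Write $p=(x,y)$ and let $h(p,\omega)$ be an entry of $\kappa$ or of $\partial_x\kappa$. We use only that $h$ is continuous, and is $O(1+\|\omega\|^3)$ for bounded $p$. By the strong law of large numbers, the empirical measures of the initial neurons almost surely converge weakly to $\gamma$ and have bounded fourth moments. Fix such a realization.

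Take any $p_n\to p$ and any weights within distance $R$ of the initial ones, and let $\mu_n$ be the empirical measure of these weights. At most $R^2/\varepsilon^2$ neurons have moved by more than $\varepsilon$, so $\mu_n$ still converges weakly to $\gamma$. No neuron has moved by more than $R$, so the fourth moments are still bounded. Thus $\delta_{p_n}\otimes\mu_n$ converges weakly to $\delta_p\otimes\gamma$, and $h$ is uniformly integrable along this sequence. It follows that
\[
\int h(p_n,\omega)\,d\mu_n(\omega)\to\E\,h(p,\omega).
\]
The same holds along any subsequence of widths. Since $p$ ranges over a compact set and $\E\,h(\cdot,\omega)$ is continuous, the convergence is uniform.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\main*
\begin{proof}
Here $\phi''$ is continuous; see Appendix~\ref{app:rough} for the remaining case.

\emph{Step 1: the kernel is frozen.} Along the flow, $\dot\Ls=-\|\dot w\|^2-\|\dot\theta\|^2$. By Cauchy--Schwarz and \eqref{eq:loss},
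\begin{equation}\label{eq:energy}
\int_0^T\big(\|\dot w_t\|+\|\dot\theta_t\|\big)\,dt\le\sqrt{2T(\Ls_{n,0}-\Ls_{n,T})}=O_P(1).
\end{equation}
Lemma~\ref{lem:frozen} now shows that $\K_{n,t}\to\K I$ and $\partial_x\K_{n,t}\to\partial_x\K I$ in probability, uniformly over $t\le T$ and bounded $x,y$.

\emph{Step 2: nothing explodes.} Call a quantity bounded if its supremum over $t\le T$, and over $x$ in any fixed ball, is $O_P(1)$. By the definition of the kernels,
\[
\|\dot g_{n,t}(\xi)\|\le\|\Theta_{n,t}(\xi,\xi)\|^{1/2}\|\dot\theta_t\|,\qquad
\|\dot f_{n,t}(x)\|\le\|\K_{n,t}(x,x)\|^{1/2}\|\dot w_t\|.
\]
The kernels are bounded and $z_{n,0}$ is tight, so $g_n$ and $f_n$ are bounded by \eqref{eq:energy}. Hence so are the outputs $\F_{n,t,i}$ and the loss derivatives $\chi_{n,t,i}$. The $x$-derivative of the first equation in \eqref{eq:exact} then shows that $J_n$ is bounded. Therefore $c(z_{n,t})$ is bounded.

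\emph{Step 3: passing to the limit.} By Steps 1 and 2 and \eqref{eq:enc}, we may replace the kernels in \eqref{eq:exact} by their limits:
\begin{equation}\label{eq:approx}
z_{n,t}=z_{n,0}+\int_0^tV\big(c(z_{n,s})\big)\,ds+o_P(1)\qquad\text{in }C([0,T];X).
\end{equation}
The map $V$ is continuous, since $\K$ and $\Xi$ are, and its domain is finite dimensional. By Step 2, with probability as close to one as we like, the integrand stays in a fixed compact subset of $X$. The integral term is then tight by Arzel\`a--Ascoli, and so $z_n$ is tight. The map $z\mapsto z-z_0-\int_0^{\,\cdot}V(c(z_s))\,ds$ is continuous on $C([0,T];X)$, so by \eqref{eq:approx} it vanishes almost surely at every limit of $z_n$. This is \eqref{eq:state}, which implies \eqref{eq:1}--\eqref{eq:3}. The initial law was identified in Section~\ref{sec:pre}.
\end{proof}

\section{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
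\unique*
\begin{proof}
This proof does not use continuity of $\phi''$. We first check that $\K$ and $\Xi$ are locally Lipschitz. In the variable $y$ this is visible in \eqref{eq:kappa}, since $\kappa$ and $\partial_x\kappa$ depend on $y$ only through $y$, $\phi(b)$ and $\phi'(b)$. For the variable $x$, note that $\frac{x^\top y}{d}\phi'(a)\phi'(b)=\nabla_u\phi(a)\cdot\nabla_u\phi(b)$. Gaussian integration by parts gives
\[
\K(x,y)=\E\Big[\phi(a)\Big(\phi(b)+b\,\phi'(b)-\frac{\|y\|^2}{d}\phi''(b)\Big)\Big].
\]
Here $x$ enters only through $\phi(a)$, and $\phi,\phi'$ are Lipschitz, so the claim follows.

Next, $\E\|J_0(x)-J_0(y)\|^2\le C\|x-y\|^2$, because $J_0$ has the covariance of $\partial_x\sigma$. By Dudley's theorem \cite[Theorem 2.1]{dudley}, a continuous centered GP with this property almost surely has modulus of continuity $O(r\sqrt{\log(1/r)})$ on every ball, as $r\to0$. In particular $J_0$ has modulus $O(m(r))$, where $m(r)=r\log(e+1/r)$ is increasing. Fix such an initial state.

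Let $z,\tilde z$ be two solutions, let $B$ be a ball containing all their embeddings up to time $T$, and put
\[
\Delta(t)=\int_0^t\|c(z_s)-c(\tilde z_s)\|\,ds .
\]
Constants may now depend on the two solutions. By \eqref{eq:state} and the Lipschitz bound in $y$,
\[
\|f_t-\tilde f_t\|_{C^1(B)}+\max_{\xi\in D}\|g_t(\xi)-\tilde g_t(\xi)\|\le C\Delta(t).
\]
By \eqref{eq:2} and the Lipschitz bound in $x$, the field $J_t-J_0$ is Lipschitz on $B$, so $J_t$ has modulus $O(m(r))$ there, uniformly in $t$. It follows that $g_i$ and $\chi_i$ differ between the two solutions by $O(\Delta)$, and $J_i$ by $O(m(\Delta))$. Thus $\dot\Delta\le Cm(\Delta)$ and $\Delta(0)=0$. Since $\int_0^1dr/m(r)=\infty$, this forces $\Delta\equiv0$ (Osgood's criterion), and so $z=\tilde z$.

By Theorem~\ref{thm:main}, every limit of $z_n$ has the same initial law and, conditionally on its initial state, equals the unique solution from that state. All limits therefore have the same law, and the tight sequence $z_n$ converges.
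\end{proof}

\section{Discontinuous Second Derivatives}\label{app:rough}
We now prove Theorem~\ref{thm:main} without continuity of $\phi''$. That property was used only for the convergence of $\partial_x\K_n$. We still have \eqref{eq:energy}, the convergence of $\K_{n,t}$ and the bounds on $g_n,f_n,\chi_n$. Moreover, $\Xi$ is continuous by Appendix~\ref{app:unique}.

It suffices to show that $J_{n,t}-J_{n,0}$ is tight in $C([0,T]\times B)$ for every closed ball $B$. Indeed, $c(z_{n,t})$ is then bounded, so \eqref{eq:approx} holds locally uniformly for the values of $f$ and $g$. Together with the tightness of $J_n$, this makes $z_n$ tight in $C([0,T];X)$, and every limit satisfies \eqref{eq:state} as before.

Fix $\varepsilon\in(0,1)$. By Lusin's theorem there is $\psi\in C^2$ such that $\rho=\phi'-\psi'$ satisfies
\[
\rho(0)=0,\qquad|\rho'|\le2\sup|\phi''|,\qquad\int_\R|\rho'|\le\varepsilon .
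\]
In particular $|\rho|\le\varepsilon$. Let $J^\psi_{n,t}$ be the Jacobian of \eqref{eq:mlp} with activation $\psi$, evaluated at the weights $w_t$ trained with $\phi$. It obeys the $x$-derivative of \eqref{eq:exact}, with $\phi(a),\phi'(a)$ replaced by $\psi(a),\psi'(a)$ in \eqref{eq:kappa}. The resulting function $\partial_x\kappa$ is continuous with cubic growth. So the proofs of Lemma~\ref{lem:frozen} and Step 3 show that $J^\psi_{n,t}-J^\psi_{n,0}$ is tight. It remains to show that it is uniformly close to $J_{n,t}-J_{n,0}$.

By \eqref{eq:energy} we may restrict to the event $\sup_t\|w_t-w_0\|\le R$. Let $\omega_k$ be the initial neurons, let $r_k=\sqrt n\,\|\omega_{k,t}-\omega_k\|$, and let $a_k,a_{k,t}$ be the preactivations at $x\in B$ at times $0$ and $t$. Then $\frac1n\sum_kr_k^2\le R^2$. All $O_P$ bounds below are uniform in $t,x,\varepsilon$ and $M$. The difference of the two Jacobian increments is
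\[
\frac1{\sqrt{nd}}\sum_k\Big[v_{k,t}u_{k,t}^\top\,\rho(a_{k,t})-v_ku_k^\top\rho(a_k)\Big].
\]
Replacing $v_{k,t}u_{k,t}^\top$ by $v_ku_k^\top$ costs $O_P(\varepsilon)$, by $|\rho|\le\varepsilon$ and Cauchy--Schwarz. What is left is at most
\[
S=\frac1{\sqrt n}\sum_k\|\omega_k\|^2\,|\rho(a_{k,t})-\rho(a_k)| .
\]
For $M\ge1$, call $k$ exceptional if $\max(r_k,\|\omega_k\|)>M$. By Markov's inequality the exceptional indices form a fraction $\eta=O_P(M^{-2})$ of all indices. Since $\rho$ is Lipschitz, H\"older's inequality bounds their contribution to $S$ by
\[
\frac Cn\sum_{k\text{ exceptional}}\|\omega_k\|^2r_k\le CR\Big(\frac1n\sum_k\|\omega_k\|^8\Big)^{1/4}\eta^{1/4}=O_P(M^{-1/2}).
\]
The other indices satisfy $|a_{k,t}-a_k|\le\ell:=M\|x\|/\sqrt{nd}$, so they contribute at most
\[
\frac{M^2}{\sqrt n}\int_\R|\rho'(s)|\;\#\{k:|a_k-s|\le\ell\}\,ds .
\]
For $x=0$ we have $S=0$. Otherwise the condition $|a_k-s|\le\ell$ places $u_k$ in a slab of width $2M/\sqrt n$, which has Gaussian measure at most $M/\sqrt n$. Slabs form a Vapnik--Chervonenkis class, so their empirical and true measures differ by $O_P(n^{-1/2})$, uniformly over all slabs \cite[Section 8.3]{vershynin}. The count is therefore $O_P(M\sqrt n)$, and the contribution is $O_P(\varepsilon M^3)$.

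Taking $M=\varepsilon^{-1/4}$ shows that $J_{n,t}-J_{n,0}$ lies within $O_P(\varepsilon^{1/8})$ of a tight sequence. Since $\varepsilon$ is arbitrary, it is tight. \qed

\end{document}
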